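# The Critical Angle of the Implicit Metropolis-Hastings Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit Metropolis-Hastings algorithm filters a generative model with a pairwise discriminator taking values in $[b,1]$. Its error bound needs a minorization condition. This condition fails for the Markov proposal used in its image experiments, a rotation by an angle $t$ in a Gaussian latent space. We determine, as a function of $t$, how small the loss must be to certify the sampler. For targets with a bounded log density-ratio, the worst ratio of squared total variation error to excess cross-entropy is $b^{-\theta+o(1)}$ as $b\to0$. The exponent $\theta$ is explicit, and the upper bound is uniform in the dimension. We have $\theta=1$, as for independent proposals, exactly when $\cos t+\cos^2t+\cos^3t\le1$. Below this critical angle of about $57.1^\circ$ the exponent is larger, and it is asymptotic to $(12-8\sqrt2)/t^2$ as $t\to0$.

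## 1 Introduction

A discriminator can correct a generative model by standing in for the density-ratio in the Metropolis-Hastings test (Turner et al., 2019). Neklyudov, Egorov and Vetrov (2019) extend this idea to Markov proposals and bound the bias of the resulting chain by the loss of the discriminator. For images they propose moves by rotating the latent vector towards fresh noise, with angle $t=\pi/3$. Their bound assumes minorization, which such a rotation satisfies only in the independent case $t=\pi/2$. This leaves a question: does the loss certify the sampler at other angles, and what does a smaller angle cost?

The difficulty is that the loss is an average over the data, while the chain may settle where the data never go. Standard perturbation bounds require the kernel error to be small at every state, possibly with a Lyapunov weight (Mitrophanov, 2005; Rudolf and Schweizer, 2018). An average error can be insufficient even on two states (Xu, 2026). For Langevin dynamics, an arbitrarily small $L^2$ score error can ruin the stationary distribution (Lee et al., 2022; Cao et al., 2026).

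The rotation is known in MCMC as the preconditioned Crank-Nicolson proposal. Dimension-free spectral gaps are available for its exact, reversible Metropolis correction (Hairer et al., 2014; Kim and Rao, 2026). A pairwise discriminator generally gives a non-reversible chain whose stationary distribution is unknown. This is closer to the biased random walks of Azar et al. (1996). On bounded-degree expanders, Olesker-Taylor et al. (2024) show that weak local reweighting preserves the spectral gap, while strong reweighting can accumulate along paths and destroy it.

In this work we compute the exact exponent of such accumulation for the rotation. Our contributions are the following.

- We bound the bias by the loss for every angle and every target, with no minorization and no dependence on the dimension (Section 3.2).
- For bounded density-ratios we obtain an explicit exponent $\theta$ and locate its phase transition (Sections 3.1, 3.3 and 3.4). The angle $\pi/3$ lies about three degrees inside the region $\theta=1$.
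- We show that $\theta$ is optimal for the cross-entropy, for every such target and in every dimension. The worst case is the optimal discriminator with one extra ReLU unit (Section 4).

## 2 Background

### 2.1 The chain

We work in the latent space $\mathbb R^D$. For an injective generator this is a change of variables. Let $\gamma$ be the standard Gaussian density, $p$ a positive target density, and $w=p/\gamma$. We use the same letter for a density and its measure.

Fix $t\in(0,\pi/2]$ and put $\rho=\cos t$, $\sigma=\sin t$. From $x$, the proposal is
$$y=\rho x+\sigma v,\qquad v\sim\mathcal N(0,I).$$
We write $Q$ for its kernel and $q(y\,|\,x)$ for its density. The product $\gamma(x)q(y\,|\,x)$ is symmetric.

A *discriminator* is a measurable function $d(x,y)\in[b,1]$, where $0<b\le1/2$. A bar exchanges arguments, so that $\bar d(x,y)=d(y,x)$. The move from $x$ to $y$ is accepted with probability $\alpha=\min\{1,\bar d/d\}$. Hence
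$$b\le\alpha\le1,\qquad \max\{\alpha,\bar\alpha\}=1.\tag{1}$$
We denote the resulting kernel by $T$ and its stationary density by $\pi$. Proposition 3 shows that $\pi$ exists and is unique.

### 2.2 The losses

Let $P(x,y)=p(x)q(y\,|\,x)$. Neklyudov et al. (2019) train $d$ with either the Markov cross-entropy $\mathbb E_P[-\log d-\log(1-\bar d)]$ or the upper-bound loss $\mathbb E_P[\log(\bar d/d)+\bar d/d]$. Without the range constraint, both are minimized by
$$d^*=\frac{P}{P+\bar P}=\frac{w(x)}{w(x)+w(y)}.$$
The excess losses over $d^*$ are
$$\Delta_{\rm CE}=\iint(P+\bar P)\,\mathrm{kl}(d^*\Vert d),\qquad \Delta_{\rm UB}=\iint\Big(P\log\frac P{P'}-P+P'\Big),$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws and $P'=\bar Pd/\bar d$. We set $\Delta=\min\{\Delta_{\rm CE},\Delta_{\rm UB}\}$.

If $q(y\,|\,x)\ge\varepsilon\nu(y)$ for some density $\nu$, their result reads
$$\|\pi-p\|_{TV}^2\le\frac{4+2b}{3\varepsilon^2b^3}\,\Delta_{\rm UB}.\tag{2}$$
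For $\rho>0$ we have $\inf_xq(y\,|\,x)=0$, so no $\varepsilon>0$ exists. Even restricting to $|x|\le\sqrt D$ leaves $\varepsilon\le2\Phi(-\rho\sqrt D/\sigma)$, where $\Phi$ is the normal distribution function.

## 3 The Sharp Bound

Define
$$\beta=\frac{1+\rho}{1-\rho},\qquad j(u,v)=\frac{(\rho u-v)_+^2}{(1-\rho)^2},\qquad \ell(u,v)=1-u^2+j(u,v).$$
Put $W(1)=0$, and for $0\le s<1$ let
$$W(s)=\inf\Big\{\sum_{k=1}^n\ell(s_k,s_{k-1}):\ n\ge1,\ s=s_0<s_1<\dots<s_n=1\Big\}.\tag{3}$$
This function is continuous and non-increasing (Appendix A). So there is a unique $s_*\in(0,1]$ with $\beta s_*^2=1+W(s_*)$, and we set
$$\theta=\beta s_*^2=1+W(s_*).$$

**Theorem.** *Fix $\rho\in[0,1)$ and $\delta>0$.*

*(a) There is $C=C(\rho,\delta)$ such that, for all $D$ and $b$, all targets with $0<w_0\le w\le1/b$, and all discriminators,*
$$\|\pi-p\|_{TV}^2\le\frac{C}{w_0}\,b^{-\theta-\delta}\,\Delta.$$
*If $\rho+\rho^2+\rho^3<1$, this also holds with $\delta=0$.*

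*(b) Fix any $D$ and any target with $\log w$ bounded. For small $b$ there are discriminators with $\Delta_{\rm CE}\le b^{\theta-\delta}$ and $\Delta_{\rm UB}\le b^{\theta-1-\delta}$, for which $\|\pi-p\|_{TV}\to1$ as $b\to0$.*

In particular, for every target in (b),
$$\sup_{d:\ \Delta_{\rm CE}>0}\ \frac{\|\pi-p\|_{TV}^2}{\Delta_{\rm CE}}=b^{-\theta+o(1)}.$$
Part (a) also covers, with $w_0=b$, every target whose exact ratio $w(x)/w(y)$ fits in the available range $[b,1/b]$.

We first describe the exponent, and then prove (a) in three steps. Part (b) is proved in Section 4.

### 3.1 The exponent

Put $R=\sqrt{2\beta\log(1/b)}$. We use the Gaussian tail estimates
$$\Phi(-zR)=b^{\beta z_+^2+O(1/R)},\qquad \Phi\big(-zR/\sigma+O(1)\big)=b^{z_+^2/(1-\rho)^2+O(1/R)},\tag{4}$$
which hold uniformly for bounded $z$ as $b\to0$.

The following picture motivates (3). Call the plane $x_1=uR$ *level $u$*. From level $u$, a proposal goes higher with probability about $b^{u^2}$, and lands below level $v$ with probability about $b^{j(u,v)}$. Suppose that upward moves are always accepted, and downward moves are accepted with probability $b$. Then the odds of falling below $v$ before rising are about $b^{\ell(u,v)}$. The chain climbs to level $1$ and needs about $b^{-1-W(s)}$ steps to return below level $s$. It enters that region at rate $b^{\beta s^2}$, and $s_*$ balances entry against exit.

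**Proposition 1.** *We have $\theta\ge1$, with equality if and only if $\rho+\rho^2+\rho^3\le1$. The function $W$ vanishes on $[\rho,1]$, and for $s<\rho$,*
$$W(s)=\min_{n\ge1}\ \min_{\rho\le u\le1}\Big[n+\frac{\rho(u-s)^2}{n(1-\rho)^2}-\frac{u^2-s^2}{1-\rho}\Big].\tag{5}$$
*As $t\to0$, $\theta\sim(12-8\sqrt2)/t^2$.*

The proof is in Appendix A. The critical value is $\rho\approx0.5437$. Evaluating (5) gives $\theta\approx1.41$ at $t=\pi/4$ and $\theta\approx2.74$ at $t=\pi/6$.

### 3.2 A coarse bound for every target

Let $F=P\alpha$ be the density of accepted moves started from the data. We measure its failure of detailed balance by
$$H=\frac12\iint\big(\sqrt F-\sqrt{\bar F}\big)^2.$$

**Proposition 2.** $H\le2\Delta$.

**Proposition 3.** *The kernel $T$ has a unique stationary distribution, and its density $\pi$ is positive. There is $K=K(\rho)$ such that, for all $D$, $b$, $p$ and $d$,*
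$$\|\pi/\gamma\|_{L^2(\gamma)}\le b^{-K},\qquad \|\pi-p\|_{TV}^2\le\int(\sqrt\pi-\sqrt p)^2\le b^{-K}H.\tag{6}$$
*If $w\ge w_0$, then $\psi=(\pi-p)/(\pi+p)$ satisfies*
$$\operatorname{Var}_\gamma\psi\le\frac{32H}{(1-\rho)w_0}.\tag{7}$$

The proofs are in Appendices B and C. Thus the loss certifies the sampler at every angle, although with a poor exponent. The bound (7) does not involve $b$. It will let us locate the bias on a set of small Gaussian measure.

### 3.3 The time spent in a small set

No set can hold the chain much longer than the half-space of Section 3.1, once a negligible part of it is removed.

**Proposition 4.** *Fix $s\in[0,1)$ and $\delta,M>0$, and let $b$ be small enough in terms of $\rho,s,\delta,M$. Every measurable $A\subset\mathbb R^D$ with $\gamma(A)\le\Phi(-sR)$ has a subset $B$ with $\gamma(B)\le b^M$ and the following property. For every discriminator and every starting point, the expected number of steps spent in $A\setminus B$ before the first exit from $A$ is at most*
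$$U=b^{-1-W(s)-\delta}.$$
*If $s>\rho$, one may take $U=C(\rho,s,M)/b$.*

The proof, in Appendix D, builds a Lyapunov function from Gaussian isoperimetry. The statement is similar in spirit to the Faber-Krahn inequality with bounded drift of Hamel et al. (2011).

### 3.4 From time to bias

**Proposition 5.** *Let $B\subset A$, and let $g(x)$ be the expected number of steps that the chain started at $x$ spends in $A\setminus B$ before it first leaves $A$. If $g\le U$ and $UH\le1$, then*
$$\Big|\int p\,(g-Tg)\Big|\le5\sqrt{UH}.$$

The proof is in Appendix E. We now assemble the bound.

**Proof of Theorem (a).** By (6), we may assume that $H>0$ and that $b$ is small in terms of $\rho$ and $\delta$. Fix $s\in[0,1)$ and put
$$\tau^2=\frac{32H}{(1-\rho)\,w_0\,\Phi(-sR)}.$$
Choose a sign $\varsigma$ with $\varsigma\,\mathbb E_\gamma\psi\le0$, and define
$$\xi=\varsigma(\pi-p)-\tau(\pi+p),\qquad A=\{\xi>0\}=\{\varsigma\psi>\tau\}.$$
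Then $\|\pi-p\|_{TV}\le2\tau+\int_A\xi$. By (7) and Chebyshev's inequality, $\gamma(A)\le\Phi(-sR)$. Take $B$ and $U$ from Proposition 4. We claim that
$$\|\pi-p\|_{TV}\le2\tau+10\sqrt{UH}+\sqrt H.\tag{8}$$
This is trivial unless $\tau\le1$ and $UH\le1$, so assume both.

On $A$ we have $g-Tg=1_{A\setminus B}$. Off $A$ we have $g=0$, so $g-Tg\le0$, and also $\xi\le0$. Since $\int\pi(g-Tg)=0$,
$$\int_{A\setminus B}\xi\le\int\xi\,(g-Tg)\le(1+\tau)\Big|\int p\,(g-Tg)\Big|\le10\sqrt{UH}.$$

For the remaining set, $\pi(B)\le b^{M/2-K}$ by (6), and $p(B)\le b^{M-1}$. If $M=M(\rho)$ is large enough, Cauchy-Schwarz and (6) give
$$\int_B\xi\le\int_B|\pi-p|\le\sqrt{b^{-K}H}\,\sqrt{2\pi(B)+2p(B)}\le\sqrt H.$$
This proves (8).

If $\rho>0$, then $s_*<1$, and we take $s=s_*$. For small $b$, both $U$ and $1/\Phi(-sR)$ are at most $b^{-\theta-\delta}$.

If $\rho+\rho^2+\rho^3<1$, which includes $\rho=0$, then $\beta\rho^2<1$ and we take $\rho<s<\beta^{-1/2}$. Both quantities are then $O(1/b)$.

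In each case (8), Proposition 2 and $w_0\le1$ give the result. ∎

## 4 A Matching Discriminator

In their Markov experiments, Neklyudov et al. (2019) use $d(x,y)=\operatorname{sigmoid}(\mathrm{net}(x)-\mathrm{net}(y))$. We take this form, clip its output to $[b,1-b]$, and choose
$$\mathrm{net}(x)=\log w(x)+\Lambda\,(x_1-sR)_+.\tag{9}$$
The first term alone gives $d^*$. The second is active only on $A=\{x_1>sR\}$.

**Proposition 6.** *Let $\log w$ be bounded and $0<s<s_*$. There are slopes $\Lambda=\Lambda(b)$ such that $\pi(A)\to1$ as $b\to0$.*

The proof is in Appendix F.

**Proof of Theorem (b).** Choose $0<s<s_*$ with $\beta s^2>\theta-\delta$, and put $\kappa=\inf w/\sup w$. Since $p(A)\to0$, Proposition 6 gives $\|\pi-p\|_{TV}\to1$.

For small $b$ we have $d=d^*$ unless $x\in A$ or $y\in A$. Under $P$ and under $\bar P$, these pairs have mass at most $2\gamma(A)\sup w=O(b^{\beta s^2})$. On them $\mathrm{kl}(d^*\Vert d)\le\log(1/b)$ and $\kappa b\le P'/P\le1/(\kappa b)$. Therefore
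$$\Delta_{\rm CE}=O\big(b^{\beta s^2}\log(1/b)\big),\qquad \Delta_{\rm UB}=O\big(b^{\beta s^2-1}\big).\qquad∎$$

The example has two further consequences. First, a validation set of fewer than $b^{-\theta+\delta}$ pairs will, with high probability, show no difference between (9) and the optimal discriminator. Second, minorization in (2) cannot be replaced by a spectral gap, even at the price of a larger fixed power of $1/b$. The rotation has gap $1-\rho>0$, yet either loss needs a power of at least $\theta-1$, which is unbounded as $t\to0$.

## 5 Conclusion

The discriminator loss certifies implicit Metropolis-Hastings with latent rotations, at every angle and uniformly in the dimension. For the cross-entropy, the exponent of this certificate stays at its independent value down to about $57.1^\circ$. Below that angle, a rare region can hold the chain through several accepted downward moves, and the exponent is larger.

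These are worst-case results, sharp in the exponent as $b\to0$, and we have not optimized the constants. For the upper-bound loss we only place the exponent in $[\theta-1,\theta]$, and its exact value remains open.

## Appendix A. Proof of Proposition 1

**Regularity.** Every term in (3) is nonnegative. The path with $n=1$ shows that $W=0$ on $[\rho,1]$.

Let $s<s'<1$. Given a path from $s$, delete its points in $[s,s']$ and start it at $s'$. The cost does not increase, so $W(s')\le W(s)$. Given a path from $s'$, moving its first point to $s$ adds at most $2(s'-s)/(1-\rho)^2$. Thus $W$ is non-increasing and Lipschitz.

**The threshold.** If $s<\rho$, the continuous function $\ell(\cdot,s)$ is positive on $[s,1]$, so $W(s)>0$. Hence $\theta=1$ if and only if $W(\beta^{-1/2})=0$, that is, $\beta\rho^2\le1$. This rearranges to $\rho+\rho^2+\rho^3\le1$.

**The formula.** Let $\tilde\ell\ge\ell$ be defined as $\ell$ without the positive part. Expanding gives
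$$\tilde\ell(u,v)=1+\frac{\rho(u-v)^2}{(1-\rho)^2}-\frac{u^2-v^2}{1-\rho}.$$
By telescoping and Cauchy-Schwarz, the least $\tilde\ell$-cost of $n$ steps from $s$ to $u$ is the bracket in (5), attained by equal steps. For $u\in[\rho,1)$, a further step to $1$ has $\ell$-cost zero. This proves "$\le$" in (5).

Conversely, take a path in (3). Set $s'_0=s$ and $s'_k=\max\{s_k,s'_{k-1}/\rho\}$, stopping at the first $m$ with $s'_m\ge\rho$. Then $m\le n$ and $s'_m\le1$. For $k\le m$ we have $s'_k\ge s_k$ and
$$0\le\rho s'_k-s'_{k-1}\le(\rho s_k-s_{k-1})_+.$$
So $\tilde\ell(s'_k,s'_{k-1})\le\ell(s_k,s_{k-1})$, which proves "$\ge$".

**Small angles.** Fix $s<1$, multiply (5) by $1-\rho$, and let $\rho\to1$. With $z=n(1-\rho)$ we obtain
$$(1-\rho)W(s)\to\min_{z>0}\Big[z+\frac{(1-s)^2}z\Big]-(1-s^2)=(1-s)^2.$$
Also $(1-\rho)\beta s^2\to2s^2$. By monotonicity, $s_*\to\sqrt2-1$. Therefore $(1-\rho)\theta\to6-4\sqrt2$, and $1-\rho\sim t^2/2$ finishes the proof. ∎

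## Appendix B. Proof of Proposition 2

We use the inequality $a\log(a/c)-a+c\ge(\sqrt a-\sqrt c)^2$. Since $F=\alpha P$ and $\bar F=\alpha P'$, it gives $2H\le\Delta_{\rm UB}$.

For the cross-entropy, write $e=d^*$, so that $\bar e=1-e$. Since $\alpha=\bar d/\max\{d,\bar d\}$,
$$\big(\sqrt F-\sqrt{\bar F}\big)^2=\frac{P+\bar P}{\max\{d,\bar d\}}\Big(\sqrt{\bar d}\,(\sqrt e-\sqrt d)-\sqrt d\,(\sqrt{\bar e}-\sqrt{\bar d})\Big)^2.$$
By Cauchy-Schwarz and $(\sqrt e-\sqrt d)^2\le\mathrm{kl}(e\Vert d)$, this is at most
$$2(P+\bar P)\big[\mathrm{kl}(e\Vert d)+\mathrm{kl}(\bar e\Vert\bar d)\big].$$
Integration gives $H\le2\Delta_{\rm CE}$. ∎

## Appendix C. Proof of Proposition 3

Norms are taken under $\gamma$, and $(X,Y)$ has density $\gamma(x)q(y\,|\,x)$. The constant $K=K(\rho)$ may grow from line to line. Since $b\le1/2$, powers of $b$ absorb multiplicative constants. We use four standard facts.

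- For $1\le r\le r'$ with $\rho^2(r'-1)\le r-1$, we have $\|Qh\|_{r'}\le\|h\|_r$ (Nelson, 1973). Applied with correlation $\sqrt\rho$, this gives $\mathbb P(X,Y\in E)\le\gamma(E)^{2/(1+\rho)}$.
- For $h\ge0$ and $r'\le r\le1$ with $\rho^2(1-r')\le1-r$, we have $\|Qh\|_{r'}\ge\|h\|_r$ (Borell, 1982).
- The spectral gap of $Q$ gives $\mathbb E(h(X)-h(Y))^2\ge2(1-\rho)\operatorname{Var}_\gamma h$.
- If a $\pi$-reversible kernel has stationary flow at least $c\,\pi(E)\pi(E^c)$ out of every set $E$, its spectral gap is at least $c^2/8$ (Lawler and Sokal, 1988).

The first two apply to $Q^n$ with $\rho^n$ in place of $\rho$.

### C.1 The stationary density

Obtaining invariant densities from hypercontractivity is a known technique; see Hino (2000). Let $a(x)=\int Q(x,dy)\alpha(x,y)\in[b,1]$, and define
$$Sk(y)=\int Q(y,dx)\,\frac{\alpha(x,y)}{a(x)}\,k(x).$$
The operator $S$ maps probability densities with respect to $\gamma$ to such densities, and $Sk\le Qk/b$. By hypercontractivity and Hölder's inequality, such densities satisfy
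$$\|Sk\|_2\le b^{-1}\|k\|_{1+\rho^2}\le b^{-1}\|k\|_2^{\lambda},\qquad\lambda=\frac{2\rho^2}{1+\rho^2}<1.$$
Hence $\|S^n1\|_2\le b^{-1/(1-\lambda)}$ for all $n$. A weak limit point $k$ of the Cesàro averages is a probability density with $Sk=k$.

Let $f$ be $k/a$, normalized to have integral one. Then $\|f\|_2\le b^{-K}$ and
$$a(y)f(y)=\int Q(y,dx)\,\alpha(x,y)f(x).$$
This says that $\pi=f\gamma$ is stationary. It is unique because $T\ge bQ$ is irreducible. The same equation gives $bQf\le f\le Qf/b$, so $f>0$.

Fix $m=m(\rho)\ge2$ so large that
$$\zeta:=\frac2{1+\rho}\Big(1-\frac1m\Big)-\Big(1+\frac1m\Big)>0,$$
and choose $n$ with $\rho^{2n}(m+1)\le1/2$. We have $b^nQ^nf\le f\le b^{-n}Q^nf$. The two hypercontractive inequalities then give
$$\|f\|_m\le b^{-n}\|f\|_2\le b^{-K},\qquad \|1/f\|_m\le\frac{b^{-n}}{\|f\|_{1/2}}\le b^{-n}\|f\|_2^2\le b^{-K}.$$
Here we used $1=\|f\|_1^3\le\|f\|_{1/2}\|f\|_2^2$.

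### C.2 A Poincaré inequality

Let $0<\gamma(E)\le1/2$. The stationary flow out of $E$ is at least $b\,\mathbb E[f(X);X\in E,Y\notin E]$. Hölder's inequality gives $\gamma(E)^{1+1/m}\le\pi(E)\|1/f\|_m$, and therefore
$$\mathbb E[f(X);X,Y\in E]\le\|f\|_m\,\gamma(E)^{1+1/m+\zeta}\le b^{-K}\gamma(E)^\zeta\,\pi(E).$$

If $b^{-K}\gamma(E)^\zeta\le1/2$, the flow is at least $b\pi(E)/2$. Otherwise $\gamma(E)$ exceeds a fixed power of $b$. By Cauchy-Schwarz, the flow is then at least
$$\frac{b\,\mathbb P(X\in E,Y\notin E)^2}{\|1/f\|_1}\ge\frac{b\,(1-\rho)^2\gamma(E)^2}{4\|1/f\|_1},$$
which also exceeds a fixed power of $b$.

The flows out of $E$ and $E^c$ are equal. So every set has flow at least $b^K\pi(E)\pi(E^c)$. The average of $T$ and its time reversal is reversible, with the same flows across cuts and the same Dirichlet form. Writing $G(x,y)=\pi(x)q(y\,|\,x)\alpha(x,y)$, we conclude that
$$\operatorname{Var}_\pi\phi\le b^{-K}\mathcal E(\phi),\qquad \mathcal E(\phi)=\frac12\iint G\,(\phi(x)-\phi(y))^2.$$

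### C.3 The two bounds

Take $\phi=\sqrt{p/\pi}$, the test function of Donsker and Varadhan (1975). Then $F=\phi(x)^2G$. Since $G$ has equal marginals,
$$\mathcal E(\phi)=\iint F-\iint\frac{G+\bar G}2\,\phi(x)\phi(y)\le\iint F-\iint\sqrt{F\bar F}=H.$$
As $0\le\mathbb E_\pi\phi\le1$,
$$\int(\sqrt\pi-\sqrt p)^2=2(1-\mathbb E_\pi\phi)\le2\operatorname{Var}_\pi\phi\le b^{-K}H.$$
Together with the usual comparison of total variation and Hellinger distance, this proves (6).

Next, $\psi=(1-\phi^2)/(1+\phi^2)$ satisfies
$$|\psi(x)-\psi(y)|\le\frac{2|\phi(x)^2-\phi(y)^2|}{\phi(x)^2+\phi(y)^2}\le\frac{4|\phi(x)-\phi(y)|}{\phi(x)}.$$
So $\iint F(\psi(x)-\psi(y))^2\le32\mathcal E(\phi)\le32H$. By (1), $F+\bar F\ge w_0\gamma(x)q(y\,|\,x)$. The same integral is therefore at least $w_0(1-\rho)\operatorname{Var}_\gamma\psi$, which proves (7). ∎

## Appendix D. Proof of Proposition 4

### D.1 Comparison with a half-space

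**Lemma.** *If $0\le r\le r'$ and $\gamma(E)\le\Phi(-r)$, then*
$$\gamma\Big\{x:\ Q(x,E)>\Phi\Big(\frac{\rho r'-r+4}\sigma\Big)\Big\}\le\Phi(-r').$$

*Proof.* Suppose that the set on the left has larger measure. Let $Z$ be its neighborhood of radius $r'-\rho r+2$. Gaussian isoperimetry (Borell, 1975) says that taking a neighborhood increases $\Phi^{-1}(\gamma(\cdot))$ by at least the radius. Hence $\gamma(Z)\ge\Phi(2-\rho r)$.

By the Neyman-Pearson lemma for two shifted Gaussians, $\Phi^{-1}(Q(\cdot,E))$ is $(\rho/\sigma)$-Lipschitz. On $Z$ it is therefore at least
$$\frac{\rho r'-r+4-\rho(r'-\rho r+2)}{\sigma}\ge2-\sigma r.$$

For $z\ge0$, integrating the normal density over $[z-2,z+2]$ gives $\Phi(2-z)\ge0.9\,e^{-z^2/2}$. Thus
$$\gamma(E)=\int Q(x,E)\,\gamma(dx)\ge\Phi(2-\rho r)\,\Phi(2-\sigma r)\ge0.81\,e^{-r^2/2}>\Phi(-r),$$
a contradiction. ∎

### D.2 Nested sets

Choose a path $s=s_0<\dots<s_n=1$ of cost at most $W(s)+\delta/2$. Extend it by $s_k=s_{k-1}+1-\rho$, up to an index $N\ge n$ with $\beta s_N^2\ge M$. The added steps satisfy $\rho s_k<s_{k-1}$.

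Let $r_k=s_kR$, and take $b$ so small that $r_k\ge r_{k-1}+2$. For $1\le k\le N$, put
$$\lambda_k=\Phi\Big(\frac{r_{k-1}-\rho r_k-6}\sigma\Big),\qquad \mu_k=\Phi\Big(\frac{6-(1-\rho)r_k}\sigma\Big).$$
We construct sets $A=A_0\supset A_1\supset\dots\supset A_N$ with $\gamma(A_k)\le\Phi(-r_k)$ and
$$Q(x,A_{k-1}^c)\ge\lambda_k,\qquad Q(x,A_k)\le\mu_k\qquad\text{for }x\in A\setminus A_k.\tag{10}$$

Start from $A_k^{0}=\emptyset$ for $1\le k\le N$. Keep $A_0^m=A$ and $A_{N+1}^m=\emptyset$ for all $m$, and iterate
$$A_k^{m+1}=A\cap\Big(A_{k+1}^m\cup\{Q(\cdot,A_{k-1}^m)>1-\lambda_k\}\cup\{Q(\cdot,A_k^m)>\mu_k\}\Big).$$
The update is monotone, so the sets increase with $m$.

Suppose that $\gamma(A_k^m)\le\Phi(-r_k)$ for all $k$. Then each of the three sets in the union has measure at most $\Phi(-r_k-2)$. For the first this follows from $r_{k+1}\ge r_k+2$, and for the other two from the Lemma with $r'=r_k+2$. Since $\Phi(-r_k-2)\le e^{-2}\Phi(-r_k)$, the bounds hold for $m+1$ as well.

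The unions $A_k=\bigcup_mA_k^m$ are nested, and they satisfy (10) by monotone convergence. We set $B=A_N$, so that $\gamma(B)\le b^{\beta s_N^2}\le b^M$.

### D.3 A Lyapunov function

Let $h=\sum_{k<N}c_k1_{A_k}$, where
$$c_k=\frac1{b\lambda_{k+1}}\prod_{k<i<N}\Big(1+\frac{\mu_i}{b\lambda_{i+1}}\Big).$$
These numbers solve $b\lambda_{k+1}c_k=1+\sum_{k<i<N}\mu_ic_i$.

For $x\in A_k\setminus A_{k+1}$ with $k<N$, and any $y$,
$$h(x)-h(y)\ge c_k1_{A_k^c}(y)-\sum_{k<i<N}c_i1_{A_i}(y).$$
By (1) and (10), it follows that $(h-Th)(x)\ge1$. On $B$ the function $h$ is maximal, so $h-Th\ge0$ there. Thus $h\ge1_A(1_{A\setminus B}+Th)$ everywhere.

The expected time in the proposition is the increasing limit of the iteration $g\mapsto1_A(1_{A\setminus B}+Tg)$ started from zero. It is therefore at most $h\le N\max_kc_k$.

By (4), $\lambda_k=b^{j(s_k,s_{k-1})+o(1)}$ and $\mu_k=b^{s_k^2+o(1)}$. Factors with $i\ge n$ in the product are thus $b^{-o(1)}$, and
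$$\frac{\log c_k}{\log(1/b)}=1+j(s_{k+1},s_k)+\sum_{k<i<n}\big[1-s_i^2+j(s_{i+1},s_i)\big]+o(1).$$
For $k<n$ the right side equals $1+\sum_{i=k+1}^n\ell(s_i,s_{i-1})+o(1)$. For $k\ge n$ it equals $1+o(1)$. Hence $h\le b^{-1-W(s)-\delta}$ for small $b$.

If $s>\rho$, choose instead $s_1>1$ with $\rho s_1<s$, and extend the sequence as before. Then $\lambda_k\to1$ and $\mu_k/b\to0$ for all $k\ge1$. Hence $h\le2N/b$ for small $b$. ∎

## Appendix E. Proof of Proposition 5

For bounded $h$, let $V(h)=\iint F\,(h(x)-h(y))^2$. By Cauchy-Schwarz and $(\sqrt F+\sqrt{\bar F})^2\le2(F+\bar F)$,
$$\Big|\int p\,(h-Th)\Big|=\frac12\Big|\iint(F-\bar F)(h(x)-h(y))\Big|\le\sqrt{2HV(h)}.\tag{11}$$
We have $g\,(g-Tg)=g1_{A\setminus B}\le U$ and $V(g^2)\le4U^2V(g)$. Applying (11) to $g^2$,
$$V(g)=2\int p\,g\,(g-Tg)-\int p\,\big(g^2-T(g^2)\big)\le2U+2U\sqrt{2HV(g)}.$$
The last term is at most $V(g)/2+4U^2H$. Therefore $V(g)\le4U+8U^2H\le12U$. Applying (11) to $g$ gives the bound $\sqrt{24UH}\le5\sqrt{UH}$. ∎

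## Appendix F. Proof of Proposition 6

We first take $\Lambda=\infty$, meaning the pointwise limit of the clipped discriminator. If a move has an endpoint in $A$, it is accepted with probability $1$ when it increases $x_1$, and with probability $b/(1-b)\le2b$ when it decreases $x_1$. All other moves are accepted with probability at least $\kappa=\inf w/\sup w$.

Put $c=1+4/(1-\rho)^2$. Since $s<s_*$, we can fix $\eta\in(0,1-s)$ with
$$1+(1-\eta)W(s)-c\eta>\beta s^2+\eta.\tag{12}$$

### F.1 The flow out of $A$

Let $N=\lfloor(1-\eta-s)R\rfloor$. For $0\le k\le N$, put $r_k=sR+k$ and $u_k=r_k/R$. For small $b$ we have $1-2\eta\le u_N\le1-\eta$. Write $m_k=\pi(r_k<x_1\le r_{k+1})$ for $k<N$, and $m_N=\pi(x_1>r_N)\le1$.

Let $J_k$ be the stationary flow across the plane $x_1=r_k$. It is the same in both directions. Counting downward moves, and then upward moves, gives
$$J_k\le2b\sum_{i=k}^Nm_i\,b^{j(u_i,u_k)},\qquad J_{i+1}\ge m_i\,\Phi\Big(-\frac{(1-\rho)r_i+1}\sigma\Big)=m_i\,b^{u_i^2+O(1/R)}\quad(i<N).$$
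Substitute the second bound into the first. Replacing $u_i$ by $u_{i+1}$ changes the exponents by $O(1/R)$, and the number of terms is $b^{-o(1)}$. For small $b$ and all $k$, we obtain
$$J_k\le b^{-\eta^2}\max\Big\{b^{1+j(u_N,u_k)},\ \max_{k<i\le N}b^{\ell(u_i,u_k)}J_i\Big\}.$$

For the first term,
$$j(u_N,u_k)-\eta^2\ge j(1,u_k)-c\eta\ge W(u_k)-c\eta.$$
For the others, $\ell(u_i,u_k)\ge1-u_i^2\ge\eta$. By the definition of $W$,
$$\ell(u_i,u_k)-\eta^2\ge(1-\eta)\,\ell(u_i,u_k)\ge(1-\eta)\big(W(u_k)-W(u_i)\big).$$
Downward induction on $k$ now gives
$$J_k\le b^{1+(1-\eta)W(u_k)-c\eta}.\tag{13}$$

### F.2 The flow into $A$

By (6), we can fix $z=z(\rho)$ so large that
$$\pi(x_1<-zR)\le b^{-K}\Phi(-zR)^{1/2}\to0.$$
Let $E=\{-zR\le x_1\le sR\}$. For a large fixed $n$ and all small $b$, every $x\in E$ satisfies
$$Q^n(x,A)\ge\Phi\Big(-\frac{(s+\rho^nz)R}{\sqrt{1-\rho^{2n}}}\Big)\ge b^{\beta s^2+\eta}.$$

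Outside $A$ we have $T(x,\cdot)\ge\kappa Q(x,\cdot)$. So the chain started in $E$ enters $A$ within $n$ steps with probability at least $\kappa^nb^{\beta s^2+\eta}$. In stationarity, the expected number of entries during $n$ steps is $nJ_0$. Hence
$$\pi(E)\,\kappa^n\,b^{\beta s^2+\eta}\le nJ_0.$$
By (12) and (13), $\pi(E)\to0$, and so $\pi(A)\to1$.

### F.3 A finite slope

Fix $b$, and let $T_\Lambda$ and $\pi_\Lambda$ correspond to the slope $\Lambda$. For bounded $h$, dominated convergence gives $T_\Lambda h\to T_\infty h$ in $L^2(\gamma)$ as $\Lambda\to\infty$. By (6), the densities $\pi_\Lambda/\gamma$ are bounded in $L^2(\gamma)$. Every weak limit point is therefore stationary for $T_\infty$, and uniqueness gives $\pi_\Lambda(A)\to\pi_\infty(A)$. Choosing $\Lambda(b)$ with $\pi_\Lambda(A)\ge\pi_\infty(A)-b$ completes the proof. ∎
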